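\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\g}{\mathfrak g}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The number of exponentials in a global\\ Wei--Norman representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of a linear differential equation in a Lie group can be written, for a short time, as a product of exponentials of fixed elements of the Lie algebra. Wei and Norman showed in 1964 that this representation can be made global for solvable algebras and for real $2\times2$ systems. In general the underlying coordinates have singularities, and the representation is treated as a local one.

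We determine, for every real or complex Lie algebra of finite dimension $d$, the least number of factors that represent all solutions on their whole time interval, with exponents as smooth as the solution. If the algebra is real and the coefficients are analytic (for instance constant), a suitable ordered basis always suffices, so the number is $d$. If the coefficients are only of class $C^r$, $0\le r\le\infty$, it is $d$ when the Levi factor is a sum of copies of $\mathfrak{sl}(2,\R)$, and $d+1$ otherwise. For a complex algebra it is $d$ in the solvable case and $d+1$ otherwise. For analytic equations in $\mathfrak{so}(n)$ we also obtain a global time-symmetric representation.
\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group whose Lie algebra $\g$ has dimension $d$ over $\F=\R$ or $\C$, and consider the equation
\begin{equation}\label{ode}
Y'=A(t)Y,\qquad Y(0)=I,\qquad A(t)\in\g,
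\end{equation}
in real time. If $V_1,\dots,V_d$ is a basis of $\g$, then for small $t$
\begin{equation}\label{wn}
Y(t)=\exp(g_1(t)V_1)\exp(g_2(t)V_2)\cdots\exp(g_d(t)V_d),
\end{equation}
where the $g_i$ are the \emph{canonical coordinates of the second kind} of $Y(t)$. This representation, due to Wei and Norman (1963), is a standard tool in quantum mechanics and control theory. It entered geometric integration through the methods of Owren and Marthinsen (2001). Celledoni and Iserles (1999) applied it with $A(t)\equiv B$: replacing the $g_i$ by polynomials, they approximate $\exp(tB)$ inside $G$ to any order with a fixed number of exponentials.

For how long does \eqref{wn} remain valid? Wei and Norman (1964) proved that, in a suitable basis, it holds for all time when $\g$ is solvable, and also for real $2\times2$ systems. In general the equations for the $g_i$ can break down. In the bases used by Charzy\'nski and Ku\'s (2013) they reduce to matrix Riccati equations, whose solutions may escape to infinity. For the special unitary groups, Altafini (2002) points out that a singular locus cannot be avoided, and suggests redundant parameters or changes of chart. The most familiar instance is gimbal lock in $\mathrm{SO}(3)$, which engineers counter with a fourth gimbal.

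Products of one-parameter subgroups that reach every \emph{point} of a compact group are well known; see Cacciatori, Dalla Piazza and Scotti (2017) on generalized Euler angles. Our question concerns \emph{curves}, which must be followed from the origin by smooth exponents, without any change of chart.

By a \emph{path} we mean a map $Y:J\to G$ with $Y(0)=I$, where $J\ni0$ is an open interval. Given a list $V_1,\dots,V_m\in\g$, a \emph{lift} of $Y$ is a map $g:J\to\F^m$ such that
\[
g(0)=0,\qquad Y(t)=\exp(g_1(t)V_1)\cdots\exp(g_m(t)V_m)\quad\text{for all }t\in J.
\]
Let $k\in\{1,2,\dots,\infty,\omega\}$, where $C^\omega$ means real-analytic. The $C^k$ paths are the solutions of \eqref{ode} with $A\in C^{k-1}$ (with $A\in C^k$ if $k=\infty,\omega$). We call the list \emph{$C^k$-global} if every $C^k$ path has a $C^k$ lift, and denote by $m_k(\g)$ the least length of such a list. Since paths lift uniquely to covering groups, these notions depend only on $\g$. Differentiation at $t=0$ shows that a global list spans $\g$, so $m_k(\g)\ge d$.

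\begin{theorem}\label{main}
Let $\g$ be a Lie algebra of finite dimension $d$ over $\F$.
\begin{enumerate}
\item[(a)] If $\F=\R$ then $m_\omega(\g)=d$. That is, $\g$ has an ordered basis in which \eqref{wn} holds on the whole of $J$, with analytic $g_i$, for every analytic $A:J\to\g$.
\item[(b)] If $\F=\R$ and $1\le k\le\infty$, then $m_k(\g)=d$ when the Levi factor of $\g$ is a direct sum of zero or more copies of $\mathfrak{sl}(2,\R)$, and $m_k(\g)=d+1$ otherwise.
\item[(c)] If $\F=\C$ then, for every $k$ including $\omega$, $m_k(\g)=d$ when $\g$ is solvable, and $m_k(\g)=d+1$ otherwise.
\end{enumerate}
\end{theorem}

Thus, over the reals, analytic solutions pass through all the singularities of a well-chosen system of coordinates. For all other solutions a single extra factor is enough, however large the group.

Part (a) applies in particular to $\exp(tB)$. An analytic function on a compact interval can be approximated by polynomials at a geometric rate. Hence, for every $B$ in a real Lie algebra and every $t_*>0$, one product of $d$ exponentials with polynomial exponents of degree $p$ approximates $\exp(tB)$ on $[0,t_*]$ with error $O(\rho^{-p})$, for some $\rho=\rho(B,t_*)>1$. Our results are statements of existence. We claim no uniform bound on $\rho$ or on the derivatives of the exponents.

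Section 2 reduces the upper bounds in (a) and (b) to three conditions on a compact group, which are verified in Section 3. We use there the factorization of Bott and Samelson (1958), in the algebraic form of Demazure (1974). Coordinates derived from it on a single Schubert cell were studied by Lu (1999); our task is to follow curves that leave the cell. Section 4 treats the time-symmetric product of Celledoni and Iserles, Section 5 complex algebras, and Section 6 the lower bounds.

\section{The technique of continuation through singular points}

Let $F_{i,j}=e_ie_j^{\mathrm T}-e_je_i^{\mathrm T}$. The first column of the $3\times 3$ matrix $\e^{x_1F_{1,2}}\e^{x_2F_{1,3}}\e^{x_3F_{2,3}}$ is
\[
u=(\cos x_1\cos x_2,\,-\sin x_1\cos x_2,\,-\sin x_2)^{\mathrm T},
\]
and it fails to determine $x_1$ when $u_1=u_2=0$. For $\exp(tB)$ with $B=(F_{1,2}-F_{1,3}+F_{2,3})/\sqrt3$ this happens at $t=2\pi/3$. However,
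\[
(u_1,-u_2)=\tfrac43\sin\left(\tfrac\pi3-\tfrac t2\right)\,\left(\sin\left(\tfrac\pi3+\tfrac t2\right),\ \sin\tfrac t2\right),
\]
and the last vector never vanishes. Its polar angle is an analytic choice of $x_1$ for all $t$.

Cancelling a common zero in this way is a classical device of analytic perturbation theory (Rellich 1969). We need a version with an additional parameter, in which the data are not analytic.

Fix $1\le k\le\infty$, a compact interval $S$ of positive length and an open interval $J'$. A function $f(s,t)$ on $S\times J'$ is a \emph{family} if, near every point, it is the restriction of a $C^k$ function of $(s,t)\in\C\times\R$ which is holomorphic in $s$. Real and imaginary parts of families are families, and so are real-analytic functions of families. We can therefore speak of families with values in a real-analytic manifold. To \emph{shrink} $J'$ means to replace it by some nonempty open subinterval. An analytic function of $s$ alone is a family, and for it no shrinking is needed.

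\begin{lemma}\label{divide}
Let $f=(f_0,\dots,f_M)$ be a family in $\F^{M+1}$ such that $f(\cdot,t)\not\equiv0$ for every $t$. After shrinking $J'$, the map $[f]=[f_0:\dots:f_M]$ extends to a family in the projective space $\F\mathbb P^M$.
\end{lemma}

\begin{proof}
Let $n(t)=\sum_{s\in S}\min_i\operatorname{ord}_sf_i(\cdot,t)$, a nonnegative integer, and choose $t_0$ that minimizes it. Consider a common zero in $S$ of the $f_l(\cdot,t_0)$, and let $f_i$ attain the least order $\mu$ there. Surround this zero by a small closed disc $D$ containing no other zero of $f_i(\cdot,t_0)$. Take the discs for different zeros disjoint.

For $t$ near $t_0$, the vector $f(\cdot,t)$ has no zeros in $S$ outside the discs. By Rouch\'e's theorem, $f_i(\cdot,t)$ has exactly $\mu$ zeros in $D$, none of them on $\partial D$. So $D$ contributes at most $\mu$ to $n(t)$, and since $n(t)\ge n(t_0)$ it contributes exactly $\mu$. Consequently every zero of $f_i(\cdot,t)$ in $D$ is a zero of each $f_l(\cdot,t)$, of at least the same order. The quotients $f_l/f_i$ are therefore holomorphic in $s\in D$, and Cauchy's formula on $\partial D$ shows that they are $C^k$ in $(s,t)$.
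\end{proof}

Suppose in particular that $f$ is a family in $\R^2$, and that at some $s=s_0$ we are given $C^k$ functions $r\ne0$ and $\theta$ of $t$ with
\begin{equation}\label{polar}
f=r(\cos\theta,\sin\theta).
\end{equation}
After shrinking $J'$, the functions $r$ and $\theta$ extend to families that satisfy \eqref{polar} everywhere. Indeed, lift $[f]$ through the covering $\R\to\R\mathbb P^1$ to obtain $\theta$, and let $r$ be the inner product of $f$ with $(\cos\theta,\sin\theta)$. Note that $r$ may change sign.

Now let $K$ be a real Lie group with Lie algebra $\mathfrak k$, and let $\Phi(x)=\prod_i\exp(x_iV_i)$ for an ordered basis of $\mathfrak k$. We seek an open set $U\ni I$ in $K$ and an element $W\in\mathfrak k$ such that, for all $1\le k\le\infty$, the following conditions hold.
\begin{enumerate}
\item[(C1)] A $C^k$ curve in $U$ has a unique continuous lift under $\Phi$ through any given preimage of one of its points, and this lift is $C^k$.
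\item[(C2)] Let $Z$ be a family in $K$, let $s_0\in S$, and suppose that $Z(s_0,t)=\Phi(x_0(t))\in U$ with $x_0\in C^k$. After shrinking $J'$, there is a family $x$ with $\Phi(x)=Z$ and $x(s_0,t)=x_0(t)$.
\item[(C3)] For every $Y\in K$ there is $s\in\R$ with $\e^{sW}Y\in U$.
\end{enumerate}

\begin{lemma}\label{criterion}
If {\rm(C2)} holds, the basis is $C^\omega$-global. If {\rm(C1)--(C3)} hold, the basis preceded by $W$ is $C^k$-global for $1\le k\le\infty$.
\end{lemma}

\begin{proof}
Let $Y$ be an analytic path. Condition (C2) with $Z(s,t)=Y(s)$, $s_0=0$ and $x_0=0$ gives an analytic lift on each compact interval around $0$ in $J$. These lifts agree near $0$, where $\Phi$ is invertible, and hence on their common domains.

Now let $Y$ be a $C^k$ path. We construct $\sigma$ and $g$ with $Y=\e^{\sigma W}\Phi(g)$, where $\sigma=0$ near $t=0$. We treat $t\ge0$; negative times are handled in the same way. By (C3) and compactness, there are times $0=t_0<t_1<\cdots$ tending to the end of $J$, and constants $c_0=0,c_1,\dots$, such that $\e^{-c_\nu W}Y(t)\in U$ on a neighbourhood of $[t_\nu,t_{\nu+1}]$. Condition (C1) gives a lift with $\sigma=0$ near $[0,t_1]$.

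Suppose that a lift has been found near $[0,t_{\nu+1}]$, with $\sigma=c_\nu$ near $t_{\nu+1}$. Take $J'=(t_{\nu+1}-\delta,t_{\nu+1})\subset(t_\nu,t_{\nu+1})$ so short that $\sigma=c_\nu$ and $\e^{-c_{\nu+1}W}Y\in U$ on it. Apply (C2) to
\[
Z(s,t)=\e^{-sW}Y(t),\qquad s_0=c_\nu,\qquad x_0=g,
\]
with $S\ni c_\nu,c_{\nu+1}$. We obtain a family $x$ on $S\times J''$ for some subinterval $J''\subset J'$.

On $J''$ redefine $\sigma$ to be a smooth function with values in $S$, equal to $c_\nu$ near the left end and to $c_{\nu+1}$ near the right end, and put $g(t)=x(\sigma(t),t)$. This is a $C^k$ continuation of the lift constructed to the left of $J''$. By (C1) it continues further, with $\sigma=c_{\nu+1}$, past $t_{\nu+2}$. Nothing has been changed on $[0,t_\nu]$, so induction gives a lift for all $t\ge0$ in $J$.
\end{proof}

It is enough to satisfy these conditions in compact groups. We recall three classical facts, for simply connected $G$ (Varadarajan 1984, \S3.18; Helgason 1978, Chapter VI).
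\begin{itemize}
\item Multiplication $L\times R\to G$ is an analytic diffeomorphism, where $L$ is a Levi subgroup and $R$ is the radical.
\item By the Iwasawa decomposition, so is multiplication $(K\times\R^z)\times L'\to L$. Here $K$ is compact, semisimple and simply connected, and $L'$ is solvable and simply connected.
\item On a simply connected solvable group, the coordinates of the second kind in a suitable basis form a global analytic chart. The chart is holomorphic if the group is complex.
\end{itemize}
Hence there is an analytic diffeomorphism
\begin{equation}\label{split}
K\times\R^{d'}\to G,\qquad(Y,x)\mapsto Y\exp(x_1V'_1)\cdots\exp(x_{d'}V'_{d'}),\qquad d'=d-\dim K,
\end{equation}
and a global list for $\mathfrak k$, followed by $V_1',\dots,V_{d'}'$, is global for $\g$.

The group $K$ is trivial exactly when, in the Cartan decomposition $\mathfrak k_0+\mathfrak p$ of each simple ideal of the Levi factor, $\mathfrak k_0$ is abelian. Since $\mathfrak k_0=[\mathfrak p,\mathfrak p]$ then acts irreducibly on $\mathfrak p$ by commuting skew-symmetric maps, this means that $\dim\mathfrak p=2$ and the ideal is $\mathfrak{sl}(2,\R)$.

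\section{Choosing the factors}

We begin with the three examples considered by Celledoni and Iserles (1999), where all the factors are explicit.

\vspace{8pt}\noindent{\bf The orthogonal group}
Take the basis $F_{i,j}$, $i<j$, of $\mathfrak{so}(n)$ in lexicographic order, and let
\[
W=F_{1,2}+F_{2,3}+\dots+F_{n-1,n}.
\]
Let $U$ be the set of $Y\in\mathrm{SO}(n)$ whose leading principal minors $\Delta_m(Y)$ are all nonzero. We have $\Phi=P\diag(1,Q)$, where
\[
P=\e^{\theta_2F_{1,2}}\cdots\e^{\theta_nF_{1,n}}
\]
and $Q$ is the corresponding product for $\mathrm{SO}(n-1)$. For a unit vector $u$, the equation $Pe_1=u$ is equivalent to
\begin{equation}\label{givens}
r_1=u_1,\qquad(r_{j-1},-u_j)=r_j(\cos\theta_j,\sin\theta_j),\quad j=2,\dots,n,\qquad r_n=1.
\end{equation}

Let $u=Ye_1$ with $Y\in U$. Then $u_1\neq0$, so no $r_j$ vanishes. In forming $P^{-1}Y$, the first $m-1$ rotations mix only the first $m$ rows, and the others leave rows $2,\dots,m$ unchanged. Therefore $\Delta_m(Y)=r_m\Delta_{m-1}(Q)$, and the leading minors of $Q$ are nonzero too.

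By induction on $n$, every coordinate is the polar angle of a nonzero planar vector, which gives (C1). For (C2) we apply \eqref{polar} to each equation of \eqref{givens} in turn, and then pass to $Q$. In both cases the condition $r_n=1$ persists by continuity, because $r_n^2=1$.

To verify (C3), note that an eigenvector $c$ of $W$ with eigenvalue $\mu$ satisfies $c_{j+1}=\mu c_j+c_{j-1}$, $c_0=0$. We can normalize it by $c_1=1$, and then $c_j$ is a monic polynomial of degree $j-1$ in $\mu$. Hence $W=C\diag(\ii\lambda_1,\dots,\ii\lambda_n)C^{-1}$ with distinct real $\lambda_j$, and every $m\times m$ minor in the first $m$ rows of $C$ is a nonzero Vandermonde determinant. With $[m]=\{1,\dots,m\}$, the Cauchy--Binet formula gives
\[
\Delta_m(\e^{sW}Y)=\sum_{|E|=m}\det C_{[m],E}\,\det(C^{-1}Y)_{E,[m]}\,\exp\Big(\ii s\sum_{j\in E}\lambda_j\Big).
\]
The sets $E$ that contribute are the bases of the matroid formed by the rows of an $n\times m$ matrix of rank $m$. As the weights $\lambda_j$ are distinct, exactly one basis has the largest weight, and its term cannot cancel. So no $\Delta_m(\e^{sW}Y)$ vanishes identically in $s$, and (C3) follows.

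The basis $F_{i,j}$ is therefore $C^\omega$-global, and it becomes $C^k$-global for every $k$ when preceded by $W$.

\vspace{8pt}\noindent{\bf The special linear group}
Let $E_{i,j}=e_ie_j^{\mathrm T}$ and $D_i=E_{i,i}-E_{i+1,i+1}$. The basis used by Celledoni and Iserles is not global, even for $n=2$ and constant $A$: the $(2,2)$ entry of $\e^{x_1E_{1,2}}\e^{x_2E_{2,1}}\e^{x_3D_1}$ is positive, while that of $\exp(tF_{1,2})$ is $\cos t$. Take instead the $F_{i,j}$, then the $D_i$, then the $E_{i,j}$ with $i<j$. By the QR factorization and the previous example, this basis of $\mathfrak{sl}(n,\R)$ is $C^\omega$-global, and the same $W$ serves as the extra factor.

\vspace{8pt}\noindent{\bf The Lorentz group}
Their basis of $\mathfrak{so}(3,1)$ consists of $F_{1,2},F_{1,3},F_{2,3}$, followed by the boosts $E_{i,4}+E_{4,i}$, $i=1,2,3$. The last row of the product is
\[
(\sinh x_4,\ \cosh x_4\sinh x_5,\ \cosh x_4\cosh x_5\sinh x_6,\ \cosh x_4\cosh x_5\cosh x_6).
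\]
This determines $x_4,x_5,x_6$ as analytic functions on the identity component of the group, and what remains lies in $\mathrm{SO}(3)$. So this basis is $C^\omega$-global as it stands.

\vspace{8pt}\noindent{\bf A general compact group}
Let $K$ be compact, semisimple and simply connected, with a maximal torus $T$ whose Lie algebra is $\mathfrak t$. Let $\mathcal B\supset T$ be a Borel subgroup of the complexification $K_\C$. The flag manifold $\mathcal F=K/T=K_\C/\mathcal B$ has base point $o$. It is a projective variety, embedded as the orbit of a highest weight line $[v]$. The Weyl group acts on $K/T$ from the right, $p\mapsto p\cdot w$, by real-algebraic diffeomorphisms that commute with $K$.

For a root $\beta$, let $K_\beta$ be generated by $T$ and the subgroup $\mathrm{SU}(2)$ associated with $\beta$. Write the longest element of the Weyl group as a reduced product $\sigma_1\cdots\sigma_N$ of reflections in simple roots $\alpha_1,\dots,\alpha_N$. Put $w_0=1$ and $w_j=\sigma_1\cdots\sigma_j$, with representatives $\dot w_j\in K$ and $\dot w_0=I$. The roots $\beta_j=w_{j-1}\alpha_j$ enumerate the positive roots.

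We use the fact that the Bott--Samelson resolution of $\mathcal F$ is an isomorphism over the Zariski-open cell $\mathcal C=\mathcal B\dot w_No$ (Demazure 1974; Brion and Kumar 2005, \S2.2). Explicitly, every point of $\mathcal C$ can be written as $\kappa_1'\cdots\kappa_N'o$ with $\kappa_j'\in K_{\alpha_j}$. The partial product $\kappa_1'\cdots\kappa_j'o$ depends only on that point, lies in the cell $\mathcal B\dot w_jo$, and defines a morphism $\pi_j:\mathcal C\to\mathcal F$ of complex varieties.

Substitute $\kappa_j'=\dot w_{j-1}^{-1}\kappa_j\dot w_j$, and set
\[
\Omega=\mathcal C\cdot w_N^{-1},\qquad\gamma_j(p)=\pi_j(p\cdot w_N)\cdot w_j^{-1}.
\]
Then $o\in\Omega$, and every $p\in\Omega$ equals $\kappa_1\cdots\kappa_No$ for some $\kappa_j\in K_{\beta_j}$. Every such factorization satisfies $\kappa_1\cdots\kappa_jo=\gamma_j(p)$.

Choose a basis $X_j,X_j',H_j$ of the algebra $\mathfrak{su}(2)$ of $\beta_j$, with $H_j\in\mathfrak t$, such that $[X_j,X_j']=H_j$ and cyclically. The map $\kappa o\mapsto\operatorname{Ad}_\kappa H_j$ identifies $\mathbb S_j=K_{\beta_j}o$ with the unit sphere in $\R^3$, and $o$ with $(0,0,1)$. For $C\in\mathfrak t$, the element $\e^C$ rotates $\mathbb S_j$ about the third axis by an angle that we write as $\beta_j(C)$. For $h\in K$ and $p\in\Omega$ we have
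\begin{equation}\label{south}
ho=\gamma_{j-1}(p)\quad\Longrightarrow\quad h^{-1}\gamma_j(p)\in\mathbb S_j\setminus\{(0,0,-1)\}.
\end{equation}
Indeed, $h^{-1}\gamma_j(p)\in T\kappa_jo$. If $\kappa_jo$ were $(0,0,-1)$, then $\kappa'_j$ would belong to $T$, whereas consecutive partial products lie in different cells.

No two positive roots are proportional. So there are $C_j\in\ker\beta_j$ with $\exp(2\pi C_j)=I$ such that $\beta_l(C_j)$ is a nonzero integer for all $l\ne j$. Given integers $q_j\ge0$, we take the ordered basis
\begin{equation}\label{basis}
X_1+q_1C_1,\ \ X_1'+q_1^2C_1,\ \ \dots,\ \ X_N+q_NC_N,\ \ X_N'+q_N^2C_N,
\end{equation}
followed by any basis of $\mathfrak t$. The $q_j$ matter only for (C3). For analytic paths one may set them to zero, which gives the usual sparse root basis.

Since $C_j$ commutes with $X_j$ and $X_j'$, the $j$th pair in \eqref{basis}, with coordinates $a_j,b_j$, contributes the factor
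\[
\kappa_j=\e^{a_jX_j}\,\e^{b_jX_j'}\,\e^{(q_ja_j+q_j^2b_j)C_j}\in K_{\beta_j}.
\]
It has period $4\pi$ in both coordinates. Put $h_0=I$ and $h_j=\kappa_1\cdots\kappa_j$. For $p\in\Omega$, the equation $h_No=p$ is equivalent to the triangular system
\begin{equation}\tag{E$_j$}
(\sin b_j,\ -\sin a_j\cos b_j,\ \cos a_j\cos b_j)=u_j,\qquad u_j:=h_{j-1}^{-1}\gamma_j(p),
\end{equation}
for $j=1,\dots,N$. By \eqref{south}, every solution of the first $j-1$ equations extends to the $j$th. We call $(\pm1,0,0)$ the \emph{poles} of $\mathbb S_j$. Away from them the left-hand side of (E$_j$) is an analytic covering map, with finitely many sheets modulo $4\pi$.

Let $\Omega_j$ be the set of $p\in\Omega$ such that, for every solution of (E$_1$)--(E$_j$), none of $u_1,\dots,u_j$ is a pole. Then $\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_N$. These sets are open, because the angles range over a compact torus. For $p=o$ all $u_j$ equal $o$, so $o\in\Omega_N$. The complement of $\Omega_N$ has measure zero: $\dim_\R\mathcal F=2N$, and $\Omega\setminus\Omega_N$ lies in the image of the hyperplanes $\cos b_j=0$ of $\R^{2N}$ under the map $h_No$. We take
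\[
U=\{Y\in K: Yo\in\Omega_N\}.
\]

To obtain (C1), solve the equations (E$_j$) successively along the curve $p=Yo$. No pole is met. Finally lift $h_N^{-1}Y\in T$ through the covering $\exp:\mathfrak t\to T$.

To obtain (C2), fix $t_0\in J'$. Near the point $Z(s_0,t_0)\dot w_No\in\mathcal C$, the morphism $\pi_j$ is given by a nonvanishing vector of homogeneous polynomials. The same formula is valid wherever on $\mathcal C$ this vector is nonzero. Evaluate the polynomials at $Z(s,t)\dot w_Nv$ and apply Lemma~\ref{divide}. After shrinking $J'$, we obtain families $\Gamma_j$ in $\mathcal F$ such that, for each $t$, $\Gamma_j=\gamma_j(Zo)$ for all but finitely many $s$. In particular $\Gamma_0=o$ and $\Gamma_N=Zo$.

Suppose that families $a_1,b_1,\dots,a_{j-1},b_{j-1}$ with $h_{j-1}o=\Gamma_{j-1}$ have been found. By \eqref{south} and continuity, $h_{j-1}^{-1}\Gamma_j$ is a family $(u^1,u^2,u^3)$ in $\mathbb S_j$. At $s=s_0$ it is not a pole. So \eqref{polar} gives $(u^3,-u^2)=r(\cos a_j,\sin a_j)$, and then $(r,u^1)=(\cos b_j,\sin b_j)$, with families $a_j,b_j$ that take the prescribed values at $s_0$. Thus $h_jo=\Gamma_j$. After $N$ steps $h_N^{-1}Z$ is a family in $T$, and we lift it to $\mathfrak t$.

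Condition (C3) is the content of the next lemma.

\begin{lemma}\label{orbit}
There exist positive integers $q_1,\dots,q_N$ and $W\in\mathfrak k$ such that every orbit $\{\e^{sW}p:s\in\R\}$ in $\mathcal F$ meets $\Omega_N$.
\end{lemma}

The proof is given in the appendix. Together with Lemma~\ref{criterion} and \eqref{split}, it shows that every real Lie algebra satisfies $m_\omega(\g)=d$ and $m_k(\g)\le d+1$.

\section{Time symmetry}

To obtain approximants with $F(tB)F(-tB)=I$, Celledoni and Iserles (1999) introduced the palindromic product
\[
\Pi(x)=\e^{x_1V_1}\cdots\e^{x_{d-1}V_{d-1}}\,\e^{x_dV_d}\,\e^{x_{d-1}V_{d-1}}\cdots\e^{x_1V_1},
\]
and determined its exponents term by term as power series in $t$. In the orthogonal case these series continue to the whole real line. The first column of $Y$, which we used in Section 3, is now replaced by an eigenvector.

\begin{theorem}
Let $V_1,\dots,V_d$ be the basis $F_{i,j}$ of $\mathfrak{so}(n)$ in lexicographic order. Every analytic path $Y:J\to\mathrm{SO}(n)$ equals $\Pi(g(t))$ on $J$, with $g$ analytic and $g(0)=0$. If $Y(t)=\exp(tB)$, $t\in\R$, then $g$ is odd.
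\end{theorem}

\begin{proof}
The case $n=2$ is clear. For $n\ge3$ let $\Lambda=\diag(-1,1,\dots,1)$. The orthogonal matrix $Y\Lambda$ has determinant $-1$, so $M=I+Y\Lambda$ is singular for every $t$. The analytic vector $f=\operatorname{adj}(M)e_1$ satisfies $Mf=0$ and $f(0)=2^{n-1}e_1$. By Lemma~\ref{divide}, there is an analytic unit vector $u$ with $Y\Lambda u=-u$ and $u(0)=e_1$.

Solving \eqref{givens} by means of \eqref{polar}, we find analytic angles, vanishing at $t=0$, such that $Pe_1=u$. Then $P^{-1}Y\Lambda P=\diag(-1,Q)$, where $Q$ is an analytic path in $\mathrm{SO}(n-1)$. Hence
\[
Y=P\,\diag(1,Q)\,\Lambda P^{-1}\Lambda.
\]
Since $\Lambda F_{1,j}\Lambda=-F_{1,j}$, the matrix $\Lambda P^{-1}\Lambda$ is the product of the factors of $P$ in reverse order. Induction on $n$ gives $g$.

Finally, $\Pi(-x)=\Pi(x)^{-1}$, and $\Pi$ is injective near $0$. If $Y(t)=\exp(tB)$, it follows that $g(-t)=-g(t)$ for small $t$, hence for all $t$.
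\end{proof}

\section{Complex Lie algebras}

Let $\F=\C$ and let $G$ be simply connected. The radical has global holomorphic coordinates of the second kind. So $m_k(\g)=d$ for solvable $\g$, and to prove $m_k(\g)\le d+1$ in general we may assume that $\g$ is semisimple. We shall see that the extra exponent can even be taken linear in $t$.

Order a root basis by taking the negative roots first, then the Cartan subalgebra, then the positive roots. The product $\Phi$ is then a holomorphic covering of the big cell $\mathcal N^-\mathcal B$, where $\mathcal N^-$ is the unipotent subgroup opposite to the Borel subgroup $\mathcal B$. This cell is the set $\{\Delta\ne0\}$, where $\Delta$ is the matrix coefficient of the highest weight vector for a strictly dominant weight.

Let $W$ be the sum of the positive simple root vectors. It is a regular nilpotent element, so it lies in exactly one Borel subalgebra (Kostant 1959). For any $Y\in G$, the limit of $\e^{-sW}Y\mathcal B$ in $G/\mathcal B$ as $s\to\infty$ is fixed by the flow of $W$. It is therefore the base point, which lies in the open set $\mathcal N^-\mathcal B/\mathcal B$. Hence, for a $C^k$ path $Y$,
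\[
f(s,t)=\Delta(\e^{-sW}Y(t))
\]
is for each $t$ a nonzero polynomial in $s\in\C$, with coefficients of class $C^1$ in $t$.

At any zero of $f$ there is $r\ge0$ with $\partial_s^rf=0\ne\partial_s^{r+1}f$. By the implicit function theorem, the zeros lie on countably many $C^1$ graphs $s=\sigma(t)$. The quotients $\sigma(t)/t$, $t\ne0$, form a set of planar measure zero. For every $c\in\C$ outside this set, $\e^{-ctW}Y(t)$ stays in the big cell for all $t\in J$. Lifting through the covering, we obtain
\[
Y(t)=\e^{ctW}\,\Phi(g(t)),\qquad t\in J,
\]
with $g\in C^k$ and $g(0)=0$.

\section{Lower bounds}

It remains to prove that the extra factor is needed in the cases stated. The mere presence of singular points does not settle this, as Theorem~\ref{main}(a) shows. We must exhibit a path that no lift can follow.

\begin{lemma}\label{lower}
Let $G$ be simply connected, and let $\Phi:\F^d\to G$ be the product associated with an ordered basis. Suppose either that
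\begin{enumerate}
\item[(i)] every $C^\infty$ path has a $C^1$ lift, or that
\item[(ii)] $\F=\C$ and every analytic path has an analytic lift.
\end{enumerate}
Then $\Phi$ is a diffeomorphism.
\end{lemma}

\begin{proof}
It suffices to show that $\Phi$ has no critical points. Indeed, we can then pull back a left-invariant Riemannian metric from $G$. The geodesics through $I$ are analytic and defined for all time, and their lifts are geodesics through $0$. By the Hopf--Rinow theorem the pulled-back metric is complete. So the local isometry $\Phi$ is a covering, and hence a diffeomorphism.

\emph{Case} (i). We work over the reals. Observe first that if one continuous lift of a curve consists of regular points, then it is the only continuous lift with its initial value.

Suppose that $x_*$ is a critical point nearest to $0$, so that $\lambda x_*$ is regular for $0\le\lambda<1$. Identify a neighbourhood of $y_*=\Phi(x_*)$ with Euclidean space. Let $\varepsilon_\nu=2^{-\nu^2}$ for $\nu\ge1$. Choose $\lambda_\nu\uparrow1$ such that $\Phi(\lambda x_*)$ lies in this neighbourhood for $\lambda_1\le\lambda\le1$ and, with $x_\nu=\lambda_\nu x_*$,
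\[
1-\lambda_\nu\le\varepsilon_\nu,\qquad\|\mathrm d\Phi(x_\nu)^{-1}\|>1/\varepsilon_\nu.
\]
Put $y_\nu=\Phi(x_\nu)$. By Sard's theorem, there is a unit vector $v_\nu$ with $|\mathrm d\Phi(x_\nu)^{-1}v_\nu|>1/\varepsilon_\nu$ such that both $\pm v_\nu$ are regular values of the map $x\mapsto(\Phi(x)-y_\nu)/|\Phi(x)-y_\nu|$. Thus, whenever $\Phi(x)=y_\nu+\tau v_\nu$ with $\tau\ne0$, the range of $\mathrm d\Phi(x)$ and $v_\nu$ together span the tangent space.

Consider a smooth path that follows $\Phi(\lambda x_*)$ up to $y_\nu$, comes to rest, and then moves with nonzero velocity along one of the two rays in the directions $\pm v_\nu$. Its $C^1$ lift first arrives at $x_\nu$. Afterwards the range of $\mathrm d\Phi$ along the lift contains $v_\nu$, so the lift stays regular. Using both rays, we obtain a smooth curve $\xi_\nu(\tau)$, $|\tau|\le1$, of regular points with
\[
\Phi(\xi_\nu(\tau))=y_\nu+\tau v_\nu,\qquad\xi_\nu(0)=x_\nu,\qquad|\xi_\nu'(0)|>1/\varepsilon_\nu.
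\]

Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $|\varphi|\le1$, $\varphi(\frac12)=0$ and $\varphi'(\frac12)=1$. Define a curve $g$ as follows. It vanishes for $t\le0$ and moves along the segment from $0$ to $x_1$ during $[0,\frac12]$. On the first half of $J_\nu=[1-2^{-\nu},1-2^{-\nu-1}]$ it equals $\xi_\nu(\varepsilon_\nu\varphi)$, with the argument of $\varphi$ rescaled affinely. On the second half it moves along the segment from $x_\nu$ to $x_{\nu+1}$. All the segments are traversed by rescaling one smooth monotone function which is constant near its endpoints.

For $r\ge1$, the $r$th derivative of $Y=\Phi(g)$ on $J_\nu$ is $O(\varepsilon_\nu2^{r\nu})$, which tends to zero. So $Y$, extended by $y_*$ for $t\ge1$, is a $C^\infty$ path. Since $g$ consists of regular points, every continuous lift of $Y$ equals $g$ on $[0,1)$. But $|g'|>2^\nu$ somewhere in $J_\nu$, so no lift is $C^1$. This contradicts (i).

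\emph{Case} (ii). Let $\Theta(z,B)=\exp(B)\Phi(z)$ on $\C^d\times\g$. Near the origin $\theta=\Phi^{-1}\circ\Theta$ is holomorphic, and we expand it as $\sum_r\theta_r$ in homogeneous polynomials. Fix $\zeta\in\C^d\times\g$. The lifts of the analytic paths $t\mapsto\Theta(t\e^{\ii\phi}\zeta)$ continue the power series $\sum_r\theta_r(\zeta)\lambda^r$ analytically along every ray in the $\lambda$-plane. Its radius of convergence is therefore infinite.

By a theorem of Hartogs (Rudin 1980, \S1.5), a series of homogeneous polynomials that converges everywhere converges locally uniformly. So $\theta$ is entire, and the identities $\Phi\circ\theta=\Theta$ and $\theta(z,0)=z$ hold everywhere. Differentiating the first with respect to $B$ at $B=0$ shows that $\mathrm d\Phi(z)$ is onto for every $z$.
\end{proof}

We can now complete the proof of Theorem~\ref{main}. Part (a) and the bound $m_k(\g)\le d+1$ have been established. If the group $K$ in \eqref{split} is trivial, that formula is a global chart and $m_k(\g)=d$. Otherwise $G$ is homotopy equivalent to a closed manifold of positive dimension, so it is not contractible. By Lemma~\ref{lower}(i), no basis is then $C^k$-global for any $1\le k\le\infty$. This proves (b).

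A complex simple algebra, regarded as a real one, is simple and differs from $\mathfrak{sl}(2,\R)$. So $G$ is not contractible when $\g$ is complex and not solvable, and the two cases of Lemma~\ref{lower} give (c).\qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altafini, C. (2002), `On the generation of sequential unitary gates from continuous time Schr\"odinger equations driven by external fields', arXiv:quant-ph/0203005.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998), \emph{Real Algebraic Geometry}, Springer.
\item Bott, R. and Samelson, H. (1958), `Applications of the theory of Morse to symmetric spaces', \emph{Amer. J. Math.} {\bf80}, 964--1029.
\item Brion, M. and Kumar, S. (2005), \emph{Frobenius Splitting Methods in Geometry and Representation Theory}, Birkh\"auser.
\item Cacciatori, S. L., Dalla Piazza, F. and Scotti, A. (2017), `Compact Lie groups: Euler constructions and generalized Dyson conjecture', \emph{Trans. Amer. Math. Soc.} {\bf369}; arXiv:1207.1262.
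\item Celledoni, E. and Iserles, A. (1999), `Methods for the approximation of the matrix exponential in a Lie-algebraic setting', arXiv:math/9904122.
\item Charzy\'nski, S. and Ku\'s, M. (2013), `Wei--Norman equations for a unitary evolution', arXiv:1302.2602; `Wei--Norman equations for classical groups', arXiv:1312.5125.
\item Demazure, M. (1974), `D\'esingularisation des vari\'et\'es de Schubert g\'en\'eralis\'ees', \emph{Ann. Sci. \'Ecole Norm. Sup.} (4) {\bf7}, 53--88.
\item Helgason, S. (1978), \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press.
\item Kostant, B. (1959), `The principal three-dimensional subgroup and the Betti numbers of a complex simple Lie group', \emph{Amer. J. Math.} {\bf81}, 973--1032.
\item Lu, J.-H. (1999), `Coordinates on Schubert cells, Kostant's harmonic forms, and the Bruhat--Poisson structure on $G/B$', \emph{Transform. Groups} {\bf4}; arXiv:dg-ga/9610009.
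\item Owren, B. and Marthinsen, A. (2001), `Integration methods based on canonical coordinates of the second kind', \emph{Numer. Math.} {\bf87}, 763--790.
\item Rellich, F. (1969), \emph{Perturbation Theory of Eigenvalue Problems}, Gordon and Breach.
\item Rudin, W. (1980), \emph{Function Theory in the Unit Ball of $\C^n$}, Springer.
\item Varadarajan, V. S. (1984), \emph{Lie Groups, Lie Algebras, and Their Representations}, Springer.
\item Wei, J. and Norman, E. (1963), `Lie algebraic solution of linear differential equations', \emph{J. Math. Phys.} {\bf4}, 575--581.
\item Wei, J. and Norman, E. (1964), `On global representations of the solutions of linear differential equations as a product of exponentials', \emph{Proc. Amer. Math. Soc.} {\bf15}, 327--334.
\end{list}

\appendix
\section{Appendix}

We prove Lemma~\ref{orbit}. The difficulty is to exclude an orbit along which some $u_j$ remains at a pole. We show that, for rapidly increasing $q_j$, this would force all the earlier angles to be constant. We then compare the orbit with a fixed point of the flow.

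Fix a regular element $W_0\in\mathfrak t$ with $\exp(2\pi W_0)=I$. We look for $W=\operatorname{Ad}_cW_0$ with $c\in K$, and write $p(s)=\e^{sW}p$.

\vspace{8pt}\noindent{\bf The choice of the integers}
Suppose that $q_1,\dots,q_{i-1}$ have been chosen. They determine the equations (E$_1$)--(E$_i$) and the set $\Omega_i$. We claim that every sufficiently large $q_i$ has the following property, for all $c\in K$, $p\in\mathcal F$ and $l>i$.
\begin{quote}
$(*)$ Let $p(s)\in\Omega_i$ on an open interval, and let $a_1,b_1,\dots,a_i,b_i$ be an analytic solution of (E$_1$)--(E$_i$) along it. If $h_i^{-1}\gamma_l(p(s))$ is a constant point of $\mathbb S_l\setminus\{(0,0,\pm1)\}$, then $a_i$ and $b_i$ are constant.
\end{quote}

Under these hypotheses the point
\begin{equation}\label{point}
\e^{-b_iX_i'}\,\e^{-a_iX_i}\,h_{i-1}^{-1}\gamma_l(p(s))
\end{equation}
is the image of that constant point under $\exp((q_ia_i+q_i^2b_i)C_i)$. Let $(y^1,y^2,y^3)$ be its coordinates in $\mathbb S_l$, and put $y=y^1+\ii y^2$, $\xi=\e^{\ii a_i}$, $\eta=\e^{\ii b_i}$. Then
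\begin{equation}\label{monomial}
y=y_0\,\xi^{\mu q_i}\,\eta^{\mu q_i^2},
\end{equation}
where $y_0$ is a nonzero constant and $\mu=\beta_l(C_i)$ is a nonzero integer.

We next bound the complexity of $\xi,\eta,y$ independently of $q_i$. Pass to a subinterval on which $\tau=\tan(s/2)$ is finite. Consider the set of all tuples $(c,p,\tau,\xi,\eta,y)$ arising from a point $p(s)\in\Omega_i$ and a solution of (E$_1$)--(E$_i$) for which \eqref{point} lies in $\mathbb S_l$. Its definition does not involve $q_i$, and it has finitely many points over each $(c,p,\tau)$.

This set is semialgebraic by the Tarski--Seidenberg theorem (Bochnak, Coste and Roy 1998). Indeed, the action of $K$ and the maps $\gamma_j$ are semialgebraic, and every exponential involved is a polynomial in sines and cosines of half-angles.

Let $\phi$ be the real or imaginary part of $\xi$, $\eta$ or $y$. The projection of our set to the variables $(c,p,\tau,\phi)$ is described by sign conditions on finitely many polynomials. For fixed $(c,p)$ its slice in the $(\tau,\phi)$-plane has no interior. The slice therefore lies in the zero set of the product of those polynomials that are not identically zero on that plane. So each of the six functions $\phi$ satisfies a nontrivial polynomial relation with $\tau$ of degree at most $D$, where $D$ is independent of $c$, $p$, $l$ and $q_i$.

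These six functions generate a field $\mathcal E$ of algebraic functions of $\tau$. If $\phi$ is not constant, then
\[
[\mathcal E:\C(\phi)]=[\mathcal E:\C(\tau,\phi)]\,[\C(\tau,\phi):\C(\phi)]\le D^5\cdot D.
\]
Thus each $\phi$ has at most $D^6$ poles, counted with multiplicity, on the compact Riemann surface of $\mathcal E$. Each of $\xi,\eta,y$ has at most $2D^6$ poles, and equally many zeros. At any point of the surface, \eqref{monomial} gives
\[
\operatorname{ord}y=\mu q_i\,(\operatorname{ord}\xi+q_i\operatorname{ord}\eta).
\]
Take $q_i>2D^6$. Then $\operatorname{ord}y=0$, so $\operatorname{ord}\xi=-q_i\operatorname{ord}\eta$, and both of these orders vanish as well. Hence $\xi$ and $\eta$ are constant, which proves $(*)$. We choose $q_1,\dots,q_N$ successively in this way.

\vspace{8pt}\noindent{\bf The choice of the flow}
Since $W_0$ is regular, the fixed points of the flow $\e^{sW}$ in $\mathcal F$ are the finitely many points $c\dot wo$, with $w$ in the Weyl group. As $\Omega_N$ has full measure, we can choose $c$ so that all of them lie in $\Omega_N$.

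The homomorphism $\e^{\ii s}\mapsto\e^{sW}$ extends to an algebraic homomorphism $\chi:\C^*\to K_\C$. Given $p\in\mathcal F$, the morphism $\hat p(z)=\chi(z)(p\cdot w_N)$ extends to $z=0$, because $\mathcal F$ is projective, and $\hat p(0)$ is fixed by $\chi$. So $p_*=\hat p(0)\cdot w_N^{-1}$ is a fixed point of the flow, and $p_*\in\Omega_N$.

In particular $\hat p(0)\in\mathcal C$, so $\hat p(z)\in\mathcal C$ for all but finitely many $z$. Since $\hat p(\e^{\ii s})=p(s)\cdot w_N$, the orbit of $p$ meets $\Omega_0$. The identity theorem, applied to $\pi_l\circ\hat p$, also gives the following.
\begin{quote}
$(**)$ If $\gamma_l(p(s))$ is constant on an open interval, then its value is $\gamma_l(p_*)$.
\end{quote}

\vspace{8pt}\noindent{\bf Conclusion of the proof}
Suppose that, for some $j\ge1$, the orbit meets $\Omega_{j-1}$ but not $\Omega_j$. Take an open interval on which $p(s)\in\Omega_{j-1}$. On it, the solutions of (E$_1$)--(E$_{j-1}$) form finitely many analytic branches modulo $4\pi$. For every $s$, the point $u_j$ is a pole on at least one branch. By analyticity, there is a branch on which $u_j$ is identically equal to one pole.

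Assume first that all $a_l,b_l$ with $l<j$ are constant on this branch. Then $\gamma_l(p(s))$ is constant for every $l\le j$. By $(**)$, the same angles solve (E$_1$)--(E$_{j-1}$) for $p_*$ and give the same $u_j$. This contradicts $p_*\in\Omega_j$.

Otherwise, let $i<j$ be the largest index for which $(a_i,b_i)$ is not constant. Then $u_{i+1},\dots,u_j$ are constant. Let $l$ be the least index in $i+1,\dots,j$ with $u_l\ne(0,0,1)$; it exists because $u_j$ is a pole. The factors $\kappa_{i+1},\dots,\kappa_{l-1}$ fix $o$, so they are constant elements of $T$. Therefore
\[
h_i^{-1}\gamma_l(p(s))=\kappa_{i+1}\cdots\kappa_{l-1}u_l
\]
is a constant point of $\mathbb S_l$. It differs from $(0,0,1)$ by the choice of $l$, and from $(0,0,-1)$ by \eqref{south}. Since $\Omega_{j-1}\subset\Omega_i$, property $(*)$ shows that $(a_i,b_i)$ is constant, a contradiction.

Hence every orbit meets $\Omega_N$.\qed

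\end{document}
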